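# Meta Dynamic Pricing with Bounded Meta Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products in turn, each for $T$ periods. Their demand parameters are drawn from one Gaussian prior with unknown mean and covariance. Meta regret is the revenue lost relative to Thompson sampling with the true prior, and existing bounds on it grow at least as fast as $\sqrt{NT}$. We give a policy whose meta regret is at most a constant $K$ that depends on neither $N$ nor $T$. The constant is polynomial in the feature dimension and the inverse of the smallest feature eigenvalue. Once $T$ leaves room for the oracle's initialization, the meta regret is at most $K-N\log(eT)/(2K)$. Against the stronger oracle that knows the prior and plans optimally, the same policy loses $\tilde O(\sqrt N)$, with only polylogarithmic dependence on $T$. The policy solves a Bayesian dynamic program, so these guarantees are statistical and not computational.

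## 1. Introduction

A retailer that has priced many similar products knows something about the next one before its first sale. Bastani, Simchi-Levi and Zhu (2022) model this knowledge as a Gaussian prior shared across products, and ask how much revenue is lost by having to learn it. Their benchmark, the *meta oracle*, is Thompson sampling with the true prior. For $N$ products with horizon $T$, they bound the loss by

$$\tilde O\big(d^2\sqrt{NT}+d^3\sqrt T\big)\qquad\text{and}\qquad \tilde O\big(\min\{d^2N\sqrt T,\ d^4\sqrt N\,T^{3/2}\}\big)$$

for known and unknown prior covariance, respectively. Here $d$ is the feature dimension.

We show that, under the same assumptions and with unknown covariance, the loss need not grow with either $N$ or $T$.

Two facts lead to this result. First, the advantage of a better prior can be reproduced by a short price experiment. An optimal planner could always have run that experiment, so its loss from a wrong prior is controlled by the experiment's cost. Second, Thompson sampling falls short of the optimal planner by at least a multiple of $\log T$ per product. This margin soon exceeds the cost of estimating the prior.

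### 1.1. Related Literature

The model, the split into exploration and exploitation epochs, and prior widening are due to Bastani et al. (2022). The closest later result is by Peleg et al. (2022). They obtain meta regret $\tilde O(\sqrt{NT})$ with unknown mean and covariance, for linear bandits with suitably rich action sets.

For a prior mean drawn from a known hyper-prior, Kveton et al. (2021) and Basu et al. (2021) give Bayes regret bounds in which learning the prior contributes $\tilde O(\sqrt N T^2)$ and $\tilde O(\sqrt{NT})$, respectively. Simchowitz et al. (2021) bound the effect of a total variation error $\epsilon$ in a general prior by $\tilde O(T^2\epsilon)$. Zhou et al. (2025) carry the analysis of Bastani et al. over to reinforcement learning. All of these bounds are polynomial in the horizon.

That Thompson sampling is not Bayes optimal is well known. Singhvi et al. (2026) compute its excess regret for isotropic Gaussian arms when the horizon is proportional to the dimension. We need a lower bound on the excess in pricing that holds at every horizon and for every admissible feature distribution.

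We borrow several tools. Simulating one experiment from another goes back to Blackwell (1951), and our tests are in the spirit of Bernoulli factories (Keane and O'Brien 1994). Lemma 7 is a sequential form of the comparison of linear normal experiments (Hansen and Torgersen 1974), also used in data fission (Leiner et al. 2021). We use probability matching as in Russo and Van Roy (2014), and the elliptical potential inequality (Abbasi-Yadkori et al. 2011).

### 1.2. Main Contributions

1. *Algorithm:* `Meta-Plan` plans optimally under a widened prior for early products and under the estimated prior for later ones. It does not need to know $N$.
2. *Bounded meta regret:* Its meta regret is bounded uniformly over $N$, $T$ and all admissible priors, and is eventually negative (Theorem 1).
3. *A stronger benchmark:* It loses $\tilde O(\sqrt N)$ against the optimal prior-aware policy with the same initialization (Theorem 2).

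## 2. Problem Formulation

**Notation:** Let $n=2d$ and $\|v\|_A^2=v^\top Av$. For a feature vector $x\in\mathbb R^d$, let
$$X_x=\begin{pmatrix}x&0\\0&x\end{pmatrix}\in\mathbb R^{n\times2},\qquad m(x,p)=X_x(1,p)^\top .$$
For $z=(a,b)$, let $\mathrm{rev}(z,p)=pa+p^2b$. Its smallest maximizer over $[p_{\min},p_{\max}]$ is $p^*(z)$, where $0<p_{\min}<p_{\max}$.

### 2.1. Model

We use the model of Bastani et al. (2022). Epoch $i\le N$ has an independent parameter $\theta_i\sim P_*=\mathcal N(\theta_*,\Sigma_*)$ and lasts $T$ periods. In each period the seller sees an independent feature $x$ from a known distribution $\mathcal P_i$, charges $p\in[p_{\min},p_{\max}]$, and observes
$$D=\langle m(x,p),\theta_i\rangle+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2).$$
The noise terms are independent. With $z=X_x^\top\theta_i$, the *regret* of the period is $\mathrm{rev}(z,p^*(z))-\mathrm{rev}(z,p)\ge0$. Neither $\theta_*$ nor $\Sigma_*$ is known.

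### 2.2. Assumptions

The assumptions are also theirs, and the constants in them are known.

**Assumption 1.** $\|x\|\le x_{\max}$ and $\|\theta_*\|\le S$.

**Assumption 2.** $\mathbb E_{\mathcal P_i}[xx^\top]\succeq\lambda_0I$ for all $i$, where $\lambda_0>0$.

**Assumption 3.** $\underline\lambda I\preceq\Sigma_*\preceq\overline\lambda I$, where $\underline\lambda>0$.

The symbols $C,c$ denote positive constants that may change between occurrences. They depend only on $\sigma,p_{\min},p_{\max},x_{\max},S,\underline\lambda,\overline\lambda$ and the parameter $\lambda_e$ below. We track $\lambda_0$ explicitly, because $\lambda_0\le x_{\max}^2/d$.

### 2.3. Meta Oracle and Meta Regret

A *block* alternates between $p_{\min}$ and $p_{\max}$ until its design matrix $V=\sum mm^\top$ satisfies $V\succeq\lambda_eI$. Its expected length is at most
$$\tau=C_0\log(ed)/\lambda_0$$
(Appendix A.1). We take $C_0$ large enough that $\tau\ge\max\{2,d,1/\lambda_0\}$.

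The meta oracle opens epoch $i$ with one block, the *initialization*, of length $\mathcal T_i$. In each later period it draws $\mathring\theta$ from the exact Bayesian posterior under $P_*$ and charges $p^*(X_x^\top\mathring\theta)$. The meta regret $\mathcal R_{N,T}$ of a policy is the oracle's expected total revenue minus the policy's.

The *optimal oracle* runs the same initialization and then maximizes expected revenue under $P_*$. Regret against it is denoted $\mathcal R^{\rm opt}_{N,T}$, so $\mathcal R_{N,T}\le\mathcal R^{\rm opt}_{N,T}$.

Epoch $i$ is *active* if $\mathcal T_i<T$. By Markov's inequality, the expected number of active epochs satisfies
$$\bar N=\sum_{i\le N}\Pr(\mathcal T_i<T)\ \ge\ N(1-\tau/T).$$

## 3. `Meta-Plan` Algorithm

### 3.1. Overview

Every epoch begins with the oracle's initialization, which gives one noisy observation of $\theta_i$. Early epochs gather a little more data on the current product and plan under a prior built from those data alone. Later epochs plan under the prior estimated from earlier initializations.

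### 3.2. Algorithm

**Additional Notation:** Let $s_0=\sigma^2/\lambda_e$. The *output* of a block is its least squares estimate plus independent $\mathcal N(0,s_0I-\sigma^2V^{-1})$ noise. Given $\theta$ and the block's features, the output has law $\mathcal N(\theta,s_0I)$.

In an active epoch, $H=T-\mathcal T_i$ periods remain after initialization. For a Gaussian $Q$, let $\pi_Q$ be the policy that updates $Q$ with the initialization data and then minimizes expected regret over $H$ periods. It is obtained by backward induction on the Gaussian posterior. The value functions are continuous and the price set is compact, so a measurable minimizer exists.

**Algorithm Description:** For sufficiently large constants $C_1,C_2$, set
$$k_0=\lceil C_1d^2\rceil,\qquad s=s_0/k_0,\qquad N_0=\lceil C_2d^2\log^3(edT)\rceil .$$
In each epoch, run the initialization. If the epoch is active, let $Y_1,\dots,Y_j$ be the initialization outputs of the earlier active epochs, and proceed as follows until the epoch ends.

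1. **Exploration epoch ($j<N_0$).** Run $k_0$ further blocks and average their outputs to get $Y$. Then follow $\pi_{Q_Y}$, where $Q_Y=\mathcal N(Y,(1+1/n)sI)$.
2. **Exploitation epoch ($j\ge N_0$).** Project the sample mean of $Y_1,\dots,Y_j$ onto the ball of radius $S$ to get $\hat\theta$. Project their sample covariance minus $s_0I$ onto $\{\underline\lambda I\preceq\Sigma\preceq\overline\lambda I\}$, in Frobenius norm, to get $\hat\Sigma$. Follow $\pi_Q$ with $Q=\mathcal N(\hat\theta,\hat\Sigma)$.

**Theorem 1.** *There is an absolute constant $\nu$ such that, with $K=(C\tau)^\nu$, `Meta-Plan` satisfies*
$$\mathcal R_{N,T}\ \le\ K-\frac{\bar N\log(eT)}{K}$$
*for all $N,T\ge1$ and every instance satisfying Assumptions 1–3. In particular, $\mathcal R_{N,T}\le K$ always, and $\mathcal R_{N,T}\le K-N\log(eT)/(2K)$ when $T\ge2\tau$.*

**Theorem 2.** *For all $N,T\ge1$, `Meta-Plan` satisfies*
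$$\mathcal R_{N,T}\le\mathcal R^{\rm opt}_{N,T}\le C\tau\Big(d^2\min\{N,N_0\}+d\sqrt N\log^{3/2}(eNT)\Big).$$

The exponent $\nu$ is very large, and we have not optimized it. For moderate $N$, Theorem 2 is the relevant bound. Bastani et al. suppress the factors of $\lambda_0$. In their convention, Theorem 2 reads $\tilde O(d^2\min\{N,d^2\}+d\sqrt N)$, which never exceeds their bound for unknown covariance.

### 3.3. "Prior Testing" Proof Strategy

Fix an active epoch and its initialization features. A *continuation* $\pi$ is a policy for the remaining $H$ periods, and may use the initialization demands. Let $\rho(\pi,\theta)$ be its expected regret given $\theta$, and let $\rho(\pi,P)=\int\rho(\pi,\theta)\,P(d\theta)$. The *excess* of $\pi$ is $\rho(\pi,P_*)-\rho(\pi_{P_*},P_*)\ge0$.

A *test* uses a random number of fresh periods, ignores the initialization data, and then accepts or rejects.

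**Lemma 1.** *Suppose that, given $\theta$, a test accepts with probability $f(\theta)$ and incurs expected regret $e(\theta)$. Then every continuation $\pi$ satisfies*
$$\int f(\theta)\,[\rho(\pi_Q,\theta)-\rho(\pi,\theta)]\,Q(d\theta)\le\int e(\theta)\,Q(d\theta).$$

*Proof.* Run the test, then follow $\pi$ if it accepts and $\pi_Q$ otherwise, discarding the test data. Stopping after $H$ periods in total can only reduce regret. This continuation therefore has regret at most $e+f\rho(\pi,\cdot)+(1-f)\rho(\pi_Q,\cdot)$. By optimality of $\pi_Q$, the $Q$-average of this expression is at least $\rho(\pi_Q,Q)$. ∎

If $f$ is proportional to $dP/dQ$, the left side measures the loss from planning under $Q$ when the truth is $P$. Appendix A builds such tests from blocks and proves the next two lemmas. The tests appear only in the analysis.

**Lemma 2.** *The excess in an exploration epoch is at most $Cd^2\tau$, for every $H$.*

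**Lemma 3.** *Let $Q=\mathcal N(\hat\theta,\hat\Sigma)$ with $\|\hat\theta\|\le S$ and $\underline\lambda I\preceq\hat\Sigma\preceq\overline\lambda I$. Put $\epsilon=\|\hat\theta-\theta_*\|+\|\hat\Sigma-\Sigma_*\|_F$. If $y\ge4$ and $\epsilon y\le c$, the excess of $\pi_Q$ is at most $C\tau\epsilon y+CHe^{-y/4}$.*

These lemmas give Theorem 2. Theorem 1 also needs a lower bound on the meta oracle's own excess.

**Proposition 1.** *There is $K_1=(C\tau)^{\nu_1}$, with $\nu_1$ absolute, such that the meta oracle has excess at least $\log(eT)/K_1$ in every active epoch with $\mathcal T_i\le2\tau$.*

The proof, in Appendix C, distinguishes two situations. If the oracle learns slowly, its prices are still dispersed near the end, and a late switch to greedy pricing is better. If it learns quickly, we can charge less dispersed prices and still simulate its observations exactly. This gains order $1/t$ in period $t$.

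### 3.4. Additional Remarks

**Source of the negative term:** Meta regret can be negative because the meta oracle is suboptimal. Theorem 2 does not benefit from this effect.

**A positive constant is necessary:** Take $d=N=1$, $x\equiv1$, $T=3$ and a two-period initialization. Let $\theta_*=\pm(1,0)$, $\Sigma_*=\lambda I$ and $\Delta=p_{\max}-p_{\min}$. As $\lambda\to0$ and $\sigma\to\infty$, the oracle's regret tends to $\Delta$. The two signs become indistinguishable, so every policy's regret averaged over the signs tends to $3\Delta/2$. No bound valid for all parameters, $N$ and $T$ can therefore be nonpositive.

## 4. Discussion & Conclusions

In this pricing model, the cost of an unknown prior relative to Thompson sampling is bounded, however many products are sold and however long each is on sale.

The main limitation is computational. `Meta-Plan` solves a dynamic program whose state has dimension of order $d^2$, and we do not claim that this can be done efficiently. Our theorems do not apply to the Thompson sampling policies of Bastani et al. An efficient policy with the same guarantee, and the best dependence of $K$ on $d$, remain open.

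# Appendix

Throughout, $\mathsf K$ denotes a quantity of the form $(C\tau)^\nu$, and $\mathsf L$ one of the form $(C\tau\log(eH))^\nu$. The exponents are absolute constants and may change between occurrences.

## A. Planning with a Wrong Prior

### A.1. Preliminaries

**Length of a block.** We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite $n\times n$ matrices have norm at most $R$ and expected sum at least $\mu I$. Then their sum is at least $\mu I/2$ with probability at least $1-ne^{-\mu/(8R)}$.

Two consecutive periods of a block contribute a matrix of norm at most $C$ and mean
$$\begin{pmatrix}2&p_{\min}+p_{\max}\\p_{\min}+p_{\max}&p_{\min}^2+p_{\max}^2\end{pmatrix}\otimes\mathbb E[xx^\top]\succeq c\lambda_0I .$$
Hence each disjoint stretch of $C\log(ed)/\lambda_0$ periods completes the block on its own with probability at least $1/2$. The expected length is thus at most $\tau$.

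**Cost of a block.** The regret of a period is at most $C\|X_x^\top\theta\|$. Put $\Lambda(\theta)=C\,\mathbb E_x\|X_x^\top\theta\|$. Then $\rho(\pi,\theta)\le H\Lambda(\theta)$, and by Wald's identity a block has expected regret at most $\tau\Lambda(\theta)$. Moreover,
$$\mathbb E\Lambda(\theta)^2\le C\quad\text{if }\|\mathbb E\theta\|\le S\text{ and }\operatorname{Cov}\theta\preceq CI.\tag{1}$$

**A Gaussian identity.** Let $Z\sim\mathcal N(u,vI)$, let $A$ be symmetric with $vA\prec I$, and put $B=(I-vA)^{-1}$. Completing the square gives
$$\mathbb E\exp\big(-\tfrac12Z^\top BAZ+g^\top BZ\big)=\text{const}\cdot\exp\big(-\tfrac12u^\top Au+g^\top u\big).\tag{2}$$
The constant does not depend on $u$. When $g=0$, it equals $\det(I-vA)^{1/2}$.

### A.2. Proof of Lemma 2

The $k_0$ blocks cost at most $Ck_0\tau$ and give $Y\sim\mathcal N(\theta,sI)$. Condition on $Y$, and let $P_Y$ be the conditional law of $\theta$. In the coordinate $u=(\theta-Y)/\sqrt s$,
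$$\frac{dP_Y}{dQ_Y}\propto\exp\big(-\tfrac12\|u-u_0\|_A^2\big),$$
where
$$A=\frac I{n+1}+s\Sigma_*^{-1},\qquad g=\sqrt s\,\Sigma_*^{-1}(\theta_*-Y),\qquad u_0=A^{-1}g .$$
For large $C_1$ we have $A\preceq\frac2{n+1}I$. Hence $\det(I-A)\ge\big(\frac{n-1}{n+1}\big)^n\ge\frac19$.

Consider the following test. Run $k_0$ fresh blocks and express their average output in the coordinate $u$, obtaining $Z\sim\mathcal N(u,I)$. Accept with probability $\exp(-\frac12\|Z-u_0\|^2_{(I-A)^{-1}A})$. By (2),
$$f(\theta)=\det(I-A)^{1/2}\exp\big(-\tfrac12\|u-u_0\|_A^2\big)=q_Y\frac{dP_Y}{dQ_Y}(\theta),\qquad q_Y=\int f\,dQ_Y .$$
Under $Q_Y$, the mean of $\|u-u_0\|_A^2$ is
$$(1+1/n)\operatorname{tr}A+g^\top A^{-1}g\le2+(n+1)\|g\|^2 .$$
Jensen's inequality therefore gives
$$q_Y^{-2}\le9e^2\exp\big((n+1)s\|Y-\theta_*\|^2/\underline\lambda^2\big).$$
Now $Y-\theta_*\sim\mathcal N(0,\Sigma_*+sI)$. For large $C_1$ we have $(n+1)s(\overline\lambda+s)/\underline\lambda^2\le1/(4n)$, so $\mathbb Eq_Y^{-2}\le C$.

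Lemma 1 yields
$$\rho(\pi_{Q_Y},P_Y)-\rho(\pi_{P_*},P_Y)\le q_Y^{-1}k_0\tau\int\Lambda\,dQ_Y .$$
Average over $Y$. The second term on the left averages to $\rho(\pi_{P_*},P_*)$. By Cauchy–Schwarz and (1), the right side averages to at most $Ck_0\tau$. Truncation at the end of the epoch only reduces regret. ∎

### A.3. Proof of Lemma 3

Assume $\epsilon>0$. The ratio $dP_*/dQ$ is proportional to $\exp(-\frac12\theta^\top A\theta+g^\top\theta)$, where
$$A=\Sigma_*^{-1}-\hat\Sigma^{-1},\qquad g=\Sigma_*^{-1}\theta_*-\hat\Sigma^{-1}\hat\theta,\qquad \|A\|_F+\|g\|\le C\epsilon .$$
Let $Z$ be the output of a fresh block. Since $\epsilon$ is small, (2) gives a positive function $F$ with quadratic logarithm such that $\mathbb E[F(Z)\mid\theta]=dP_*/dQ(\theta)$.

Take expectations with $\theta\sim Q$, so that $\mathbb EF(Z)=1$. Write $Z=\hat\theta+(\hat\Sigma+s_0I)^{1/2}G$ with $G$ standard normal. Then $\log F=G^\top B'G+h^\top G+\text{const}$, where $\|B'\|_F+\|h\|\le\delta/4$ and $\delta=C\epsilon$. The hypothesis allows us to assume $q:=\delta y\le1$, so $\delta\le1/4$.

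Diagonalizing $B'$ and using the Gaussian moment generating function gives
$$\mathbb E\exp(|\log F-\mathbb E\log F|/\delta)\le2e^{1/8}\le3 .$$
Since $\mathbb EF=1$, Jensen's inequality gives $0\le-\mathbb E\log F\le\delta\log3$. Hence $\mathbb Ee^{|\log F|/\delta}\le9$, and so
$$\mathbb EF^4\le9,\qquad\Pr(|\log F|>q)\le9e^{-y}.$$
Let $\bar F$ be $F$ clipped to $[e^{-q},e^q]$. By Hölder's inequality, $\|F-\bar F\|_{L^2}\le Ce^{-y/4}$.

The test draws $U$ uniformly from $[0,1]$ and accepts at once if $U\le e^{-2q}$. Otherwise it runs one block and accepts if $U\le e^{-q}\bar F(Z)$. Thus
$$f(\theta)=e^{-q}\,\mathbb E[\bar F(Z)\mid\theta],\qquad e(\theta)\le2q\tau\Lambda(\theta).$$
The excess of $\pi_Q$ equals $\mathbb E[F(Z)(\rho(\pi_Q,\theta)-\rho(\pi_{P_*},\theta))]$. With $\bar F$ in place of $F$, this is at most $Cq\tau$ by Lemma 1 and (1). The replacement changes it by at most $H\|\Lambda\|_{L^2}\|F-\bar F\|_{L^2}\le CHe^{-y/4}$. ∎

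## B. `Meta-Plan` Regret Analysis

### B.1. Proof of Theorem 2

Condition on the initialization features of all epochs. This fixes the set of active epochs, whose outputs are i.i.d. $\mathcal N(\theta_*,\Sigma_*+s_0I)$. Initializations contribute nothing to either meta regret.

We use a standard estimate (see Vershynin 2018, Section 4.6). Take $j$ i.i.d. Gaussian vectors with covariance at most $CI$, and let $y\ge1$ and $j\ge n+y$. With probability at least $1-Ce^{-y}$, the sample mean and sample covariance have errors at most $C\sqrt{(n+y)/j}$, in Euclidean and operator norm respectively.

Put $y_j=4\log(ejT)$. For large $C_2$, every $j\ge N_0$ satisfies $j\ge n+y_j$ and $d\,y_j^{3/2}/\sqrt j\le c$. Projection onto a convex set containing the truth does not increase error. Hence $\epsilon\le Cd\sqrt{y_j/j}$ except with probability $Ce^{-y_j}$.

Apply Lemma 3 with $y=y_j$, and bound the excess by $CH$ on the exceptional event. Together with Lemma 2, this shows that an active epoch with $j$ active predecessors has expected excess at most
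$$e_j=\begin{cases}Cd^2\tau,&j<N_0,\\ C\tau d\,y_j^{3/2}/\sqrt j,&j\ge N_0.\end{cases}\tag{3}$$
Summing over $j<N$ proves the theorem. ∎

### B.2. Proof of Theorem 1

Now condition only on which epochs are active. We have $\Pr(\mathcal T_i\le2\tau\mid\mathcal T_i<T)\ge1/2$. This is immediate if $T\le2\tau$, and follows from Markov's inequality otherwise.

By Proposition 1, the meta oracle's expected excess in each active epoch is at least $\Gamma=\log(eT)/(2K_1)$. The epoch's meta regret is therefore at most $e_j-\Gamma$, and
$$\mathcal R_{N,T}\le\sum_{j\ge0}(e_j-\Gamma/2)_+-\bar N\,\Gamma/2 .$$
By (3), $\max_je_j\le\bar e:=Cd^2\tau$. If $\Gamma\ge2\bar e$, the sum vanishes.

Otherwise $\log(eT)\le4K_1\bar e\le\mathsf K$. Then $N_0\le\mathsf K$, and $e_j\le\mathsf Kj^{-1/3}$ for $j\ge N_0$. Since $\Gamma\ge1/(2K_1)$, at most $\mathsf K$ terms of the sum are positive, and each is at most $\bar e$. In both cases the sum is at most $\mathsf K$. ∎

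## C. Meta Oracle Analysis: Proof of Proposition 1

Fix initialization features of length at most $2\tau$, and number the remaining periods $1,\dots,H$. Since $\log(eT)\le C\tau\log(eH)$, it suffices to find a continuation that beats the meta oracle by $\log(eH)/\mathsf K$. This continuation may use $P_*$.

The argument for long horizons uses finitely many inequalities of the form $\mathsf L\le H^{0.001}$. All of them hold for $H\ge H_1$, for a suitable $H_1=\mathsf K$.

### C.1. Intermediate Lemmas

Let $\mathcal F_t$ be the oracle's history before $x_t$ is drawn, and $\mathcal N(\mu_t,\Sigma_t)$ its posterior. Its draw is $\mathring\theta_t$, its price is $p_t$, and $m_t=m(x_t,p_t)$. Write
$$z_t=(a_t,b_t),\qquad\hat z_t=(\hat a_t,\hat b_t),\qquad\mathring z_t=(\mathring a_t,\mathring b_t)$$
for the images of $\theta,\mu_t,\mathring\theta_t$ under $X_{x_t}^\top$. Let $p_t^*=p^*(z_t)$, and let $r_t$ be the oracle's expected regret in period $t$.

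We have $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+m_tm_t^\top/\sigma^2$. The initialization contributes a design matrix between $\lambda_eI$ and $C\tau I$. With $c_1=\lambda_e\underline\lambda/\sigma^2$, it follows that
$$\frac c{\tau t}I\preceq\Sigma_t\preceq\frac{\Sigma_*}{1+c_1}.\tag{4}$$

Given $(\mathcal F_t,x_t)$, the vectors $\theta$ and $\mathring\theta_t$ are i.i.d. We call this *probability matching*. Let $M(\theta)=\mathbb E_x[mm^\top]$, with $m=m(x,p^*(X_x^\top\theta))$. For every bounded $\mathcal F_t$-measurable $A\succeq0$,
$$\mathbb E\|m_t\|_A^2=\mathbb E\operatorname{tr}(AM(\theta)).\tag{5}$$

We use the elliptical potential inequality in the following form. If $A_1\succeq cI$, $\|u_l\|\le C$ and $A_{l+1}=A_l+u_lu_l^\top$, then
$$\sum_{l\le t}\|u_l\|^2_{A_l^{-1}}\le C\log\frac{\det A_{t+1}}{\det A_1}\le Cn\log(et).\tag{6}$$

**Lemma 4.** *Let $\kappa_t=\mathbb E\operatorname{tr}(\Sigma_tM(\theta))$. Then $\kappa_t\le\mathsf L/t$ and $r_t\le\mathsf L/\sqrt t$.*

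*Proof.* The sequence $\kappa_t$ is nonincreasing, and $\sum_{l\le t}\kappa_l\le\mathsf L$ by (5) and (6). By probability matching and Cauchy–Schwarz,
$$r_t=\mathbb E\big[p_t^*\langle m(x_t,p_t^*),\theta-\mu_t\rangle\big]\le p_{\max}\sqrt{n\kappa_t}.\qquad∎$$

Let $G_t=\mathbb E[\max_p\mathrm{rev}(\hat z_t,p)-\mathrm{rev}(\hat z_t,p_t)]$ be the one-period gain from greedy pricing.

**Lemma 5.** *Let $t_0=H-k+1\ge1$. Follow the oracle before $t_0$, and charge $p^*(X_{x_t}^\top\mu_{t_0})$ from $t_0$ on. This beats the oracle by at least $kG_{t_0}-C\kappa_{t_0}k\sqrt{k-1}$.*

*Proof.* For $t\ge t_0$, the oracle's expected revenue is
$$\mathbb E[p_t\langle m_t,\mu_{t_0}\rangle]+\mathbb E[p_t\langle m_t,\mu_t-\mu_{t_0}\rangle].$$
Given $\mathcal F_{t_0}$, the pairs $(x_t,p_t)$ and $(x_{t_0},p_{t_0})$ have the same law. So the first term is the new policy's expected revenue minus $G_{t_0}$.

By the law of total covariance, the bound $\Sigma_t\preceq\Sigma_{t_0}$, and (5),
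$$\mathbb E\|\mu_t-\mu_{t_0}\|^2_{\Sigma_{t_0}^{-1}}=\mathbb E\operatorname{tr}\big(\Sigma_t(\Sigma_t^{-1}-\Sigma_{t_0}^{-1})\big)\le(t-t_0)\kappa_{t_0}/\sigma^2 .$$
Also $\mathbb E\|m_t\|^2_{\Sigma_{t_0}}=\kappa_{t_0}$. By Cauchy–Schwarz, the second term is at most $C\kappa_{t_0}\sqrt{t-t_0}$. Sum over $t$. ∎

Let $w=(p_{\max}-p_{\min})/3$, let $[p_-,p_+]$ be the middle third of the price range, and let $x_0=\sqrt{\lambda_0/2}$. Assumptions 1 and 2 give $\Pr(\|x\|\ge x_0)\ge c\lambda_0$. With $z=(a,b)=X_x^\top\theta$, define
$$\mathcal I=\{(\theta,x):\ \|x\|\ge x_0,\ b\le-\|x\|,\ p^*(z)\in[p_-,p_+]\}.$$
Given $x\ne0$, the vector $z/\|x\|$ is Gaussian, with mean of norm at most $S$ and covariance between $\underline\lambda I$ and $\overline\lambda I$. Hence $\Pr(\mathcal I)\ge\omega:=c\lambda_0$.

Finally, define the uncertainty about marginal revenue at the optimal price,
$$v_t(\theta,x)=\|X_x(1,2p^*(z))^\top\|_{\Sigma_t}.$$
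It is nonincreasing in $t$ and at most $C$.

**Lemma 6.** *Let $H\ge H_1$ and $H^{0.9}\le t\le H$. Outside an event of probability at most $\omega/8$, the condition $(\theta,x_t)\in\mathcal I$ implies*
$$\hat b_t\le-x_0/2\qquad\text{and}\qquad|p_t-p_t^*|\ge v_t(\theta,x_t)/\mathsf K .$$

*Proof.* Let $\delta=\omega/24$ and $\varpi=\Pr((\theta,x_t)\in\mathcal I\mid\mathcal F_t,x_t)$. If $\hat b_t>-x_0/2$, symmetry of the Gaussian posterior gives
$$\Pr(\mathring b_t>0\mid\mathcal F_t,x_t)\ge\Pr(b_t\le-x_0\mid\mathcal F_t,x_t)\ge\varpi .$$
When $\mathring b_t>0$, the price $p_t$ is an endpoint. On $\mathcal I$, its regret is then $|b_t|(p_t-p_t^*)^2\ge x_0w^2$. By conditional independence,
$$r_t\ge x_0w^2\,\mathbb E[\varpi^2\mathbf 1\{\hat b_t>-x_0/2\}].$$
So the first conclusion fails on $\mathcal I$ with probability at most $\sqrt{r_t/(x_0w^2)}$. This is at most $\delta$ by Lemma 4.

Given $(\mathcal F_t,x_t,\theta)$, the variable $\mathring a_t+2p_t^*\mathring b_t$ is Gaussian with standard deviation $v_t$. Its absolute value is therefore at least $\delta v_t$, except with probability $\delta$. By Markov's inequality, $|\mathring b_t|\le C/\delta$ except with probability $\delta$.

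If $p_t$ is interior, then $\mathring a_t+2p_t^*\mathring b_t=2\mathring b_t(p_t^*-p_t)$, so $|p_t-p_t^*|\ge c\delta^2v_t$. If $p_t$ is an endpoint, then $|p_t-p_t^*|\ge w\ge cv_t$ on $\mathcal I$. ∎

The last lemma lets a seller store information about $\theta$ and release it as observations at other prices. She keeps part of her data hidden and calls the rest the *public history*. She *holds a reserve $J$* if she has a hidden vector $\xi$ whose law, given $\theta$ and the public history, is $\mathcal N(J\theta,\sigma^2J)$.

**Lemma 7.** *Suppose the seller holds a reserve $J$, and $m$ is determined by the public history.*

*(a) By hiding a fresh demand observation at $m$, she can hold $J+mm^\top$.*

*(b) If $J\succ0$ and $J\succeq mm^\top$, she can publish a variable with conditional law $\mathcal N(m^\top\theta,\sigma^2)$ and then hold $J-mm^\top$.*

*Proof.* For (a), replace $\xi$ by $\xi+mD$. For (b), publish $\tilde D=m^\top J^{-1}\xi+\varepsilon'$, where $\varepsilon'\sim\mathcal N(0,\sigma^2(1-m^\top J^{-1}m))$ is independent. Replace $\xi$ by $\xi-m\tilde D$. Conditionally, these two variables are jointly Gaussian and uncorrelated, with the stated marginals. ∎

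### C.2. Short Horizons

Let $H\le H_1$. By Lemma 5 with $k=1$, it suffices to show $G_H\ge1/(\mathsf KH)$. Drop the subscript $H$, and put $\hat p=p^*(\hat z)$.

For every $p\in[p_-,p_+]$,
$$\mathrm{rev}(\hat z,\hat p)-\mathrm{rev}(\hat z,p)\ge c\|\hat z\|(p-\hat p)^2.\tag{7}$$
Indeed, if $|\hat a|\ge4p_{\max}|\hat b|$, revenue is monotone with slope at least $|\hat a|/2$ in absolute value, so the difference is at least $w|\hat a|/2$. Otherwise $\|\hat z\|\le C|\hat b|$. If $\hat b<0$, strong concavity bounds the difference below by $|\hat b|(p-\hat p)^2$. If $\hat b>0$, comparison with the chord between the endpoints bounds it below by $\hat bw^2$.

Condition on $x$ with $\|x\|\ge x_0$. On $\mathbb R^2$, use the norm $|y|_x=\|y\|_{(X_x^\top\Sigma_*X_x)^{-1}}$. For $R\ge1$, let
$$\mathcal E=\{b<0,\ p^*(z)\in[p_-,p_+],\ R\le|z|_x\le R+1\}.$$
After whitening, this is a sector of an annulus with angle at least $c$, and $z$ has identity covariance and bounded mean. So $\Pr(\mathcal E)\ge c\,e^{-(R+C)^2/2}$. On the other hand, (4) and the tail of the $\chi^2_2$ distribution give
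$$\Pr(\mathcal E,\ |\hat z|_x\le1)\le\Pr(|z-\hat z|_x\ge R-1)\le e^{-(1+c_1)(R-1)^2/2}.$$
For a large constant $R$, we thus have $\Pr(\mathcal E,\ |\hat z|_x>1)\ge c_2$ for a constant $c_2>0$. On this event,
$$\|\hat z\|\ge c\|x\|,\qquad|b|\le C\|x\|,\qquad a+2\hat pb=2b(\hat p-p^*(z)).$$

Given $\mathcal F_H$, the variable $a+2\hat pb$ is Gaussian with standard deviation at least $c\|x\|/\sqrt{\tau H}$, by (4). So with probability at least $c_2/2$, the event above occurs and $|\hat p-p^*(z)|\ge c/\sqrt{\tau H}$.

By probability matching, we may replace $p_H$ by $p^*(z)$ in $G_H$. Applying (7) and averaging over $x$ gives $G_H\ge c\lambda_0x_0/(\tau H)$, as required.

### C.3. Long Horizons with Slow Learning

From now on $H\ge H_1$, and $x$ denotes a fresh independent feature. Suppose first that
$$\Pr\big((\theta,x)\in\mathcal I,\ v_H(\theta,x)^2\ge H^{-0.65}\big)\ge\omega/2.\tag{8}$$
Take $k=\lceil H^{0.68}\rceil$ and $t_0=H-k+1\ge H/2$. Since $v_{t_0}\ge v_H$ and $x_{t_0}$ is independent of $(\theta,\Sigma_{t_0})$, inequality (8) also holds with $x_{t_0}$ and $v_{t_0}$ in place of $x$ and $v_H$.

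Use probability matching, and compare the greedy price with the midpoint of $p_{t_0}$ and $p^*_{t_0}$. With Lemma 6, this gives
$$G_{t_0}\ge\tfrac14\mathbb E\big[(-\hat b_{t_0})_+(p_{t_0}-p^*_{t_0})^2\big]\ge H^{-0.65}/\mathsf K .$$
By Lemmas 4 and 5, the gain over the oracle is at least $H^{0.03}/\mathsf K-\mathsf LH^{0.02}\ge\log(eH)$.

### C.4. Long Horizons with Fast Learning

If (8) fails, then
$$\Pr\big((\theta,x)\in\mathcal I,\ v_H(\theta,x)^2<H^{-0.65}\big)\ge\omega/2.\tag{9}$$

The seller now runs a *simulated oracle* for $H$ steps, with some extra periods inserted. Truncation to $H$ real periods only reduces her regret, so we analyze the untruncated process.

The public history contains all features, price draws, charged prices, and demands passed to the simulated oracle. All her pricing decisions depend only on it. Every demand passed to the oracle is either a real demand at the oracle's price or is produced by Lemma 7(b).

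Consequently, $\theta$ and the simulated trajectory have exactly the meta oracle's joint law. The posterior given the public history is $\mathcal N(\mu_t,\Sigma_t)$. From here on $\mathcal F_t$ denotes the public history, and (5) remains valid.

**Step 1: Building a reserve.** Let $k=\lceil H^{0.4}\rceil$, $\ell=\lceil H^{0.5}\rceil$ and $t_1=k\ell\in[H^{0.9},4H^{0.9}]$. In steps before $t_1$, charge the oracle's price and pass on the real demand.

Just before each step $j\ell$, for $j=1,\dots,k$, insert one extra period. Price it by an independent draw from the current posterior, and add its demand to the reserve. By Lemma 4, these periods cost
$$\sum_{j\le k}r_{j\ell}\le\mathsf L\sqrt{k/\ell}\le\mathsf LH^{-0.05}.$$

Let $J_j$ be the reserve after $j$ of them, and let $\chi_j=\mathbb E\operatorname{tr}((I+J_j)^{-1}M(\theta))$. Identity (5) also holds for the extra periods, so (6) gives $\sum_{j<k}\chi_j\le\mathsf L$. Since $\chi_j$ is nonincreasing, $\chi_k\le\mathsf L/k$.

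A step $t$ preceded by $j$ extra periods satisfies $\mathbb E\|m_t\|^2_{(I+J_k)^{-1}}\le\chi_j$, by (5) and $J_k\succeq J_j$. Therefore
$$\mathbb E\operatorname{tr}\big((I+J_k)^{-1}\Sigma_H^{-1}\big)\le\operatorname{tr}\Sigma_1^{-1}+\sigma^{-2}\Big(\ell\sum_{j<k}\chi_j+H\chi_k\Big)\le\mathsf LH^{0.6}.$$
By Markov's inequality, except with probability $\omega/32$,
$$(I+J_k)^{-1}\preceq\mathsf LH^{0.6}\,\Sigma_H.\tag{10}$$

**Step 2: Making the reserve invertible.** Let $\zeta=H^{-0.01}$ and $k'=\lceil H^{0.005}\rceil$. Insert $k'$ more periods just before step $t_1$. In each, draw a Thompson price from the current posterior and, with probability $1/2$, move it by $\zeta$ in a feasible direction. Add the demands to the reserve. These periods cost at most $k'(r_{t_1}+C\zeta)\le\mathsf LH^{-0.005}$.

For a unit vector $u$, Assumptions 1 and 2 give $\Pr(\|X_x^\top u\|^2\ge\lambda_0/2)\ge c\lambda_0$. Of two prices at distance $\zeta$, at least one satisfies $|\langle m,u\rangle|\ge c\zeta\|X_x^\top u\|$. So, for a suitable $\eta=c\lambda_0\zeta^2\le1$, each of these periods has $\langle m,u\rangle^2\ge2\eta$ with conditional probability at least $c\lambda_0$.

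Let $J'$ be their running design matrix. While $\lambda_{\min}(J')<\eta$, take $u$ to be a corresponding eigenvector. The next period then at least doubles $\det(\eta I+J')$ with probability at least $c\lambda_0$. There can be at most $n\log_2(1+Ck'/\eta)\le\mathsf L$ doublings. Hence, at the end,
$$\Pr(\lambda_{\min}(J')<\eta)\le\mathsf L/k'\le\omega/32 .$$
Outside this event, the total reserve $J=J_k+J'$ satisfies
$$J\succeq\eta(I+J_k).\tag{11}$$

**Step 3: The reserve covers many features.** Call $x$ *covered* if $J\succ0$ and $\operatorname{tr}(X_x^\top J^{-1}X_x)\le H^{-0.02}$.

Write $p^*=p^*(X_x^\top\theta)$. By Lemma 4 and Markov's inequality, $\|X_x(1,p^*)^\top\|^2_{\Sigma_H}\le\mathsf L/H$ except with probability $\omega/32$. The matrix with columns $(1,p^*)^\top$ and $(1,2p^*)^\top$ has a bounded inverse, because $p_{\min}>0$. Combined with the event in (9), this gives $\operatorname{tr}(X_x^\top\Sigma_HX_x)\le\mathsf LH^{-0.65}$.

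Then (10) and (11) give $\operatorname{tr}(X_x^\top J^{-1}X_x)\le\mathsf LH^{-0.03}\le H^{-0.02}$. Subtracting the three exceptional probabilities,
$$\Pr\big((\theta,x)\in\mathcal I,\ x\text{ covered}\big)\ge3\omega/8.\tag{12}$$
This event depends only on $(\theta,J,x)$. So (12) also holds with $x_t$ in place of $x$, for every $t\ge t_1$.

**Step 4: Charging less dispersed prices.** At each step $t\ge t_1$, draw a second independent Thompson price $\tilde p_t$. Put
$$\delta_t=\tilde p_t-p_t,\qquad\gamma_t=\min\{1/2,\ 1/(t\delta_t^2)\},\qquad p_t'=p_t+\gamma_t\delta_t,$$
with $\gamma_t=1/2$ if $\delta_t=0$. The price $p'_t$ is feasible. Let $m_t'=m(x_t,p'_t)$.

The seller *intervenes* if $x_t$ is covered, $\hat b_t<0$, and she has not yet stopped. She then charges $p_t'$, adds the demand to the reserve, and uses Lemma 7(b) to give the oracle an observation at $m_t$. Otherwise she charges $p_t$ and passes on the real demand.

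If $J$ is singular, she never intervenes. If not, write the reserve before step $t$ as $J^{1/2}(I+W_t)J^{1/2}$, so that $W_{t_1}=0$. She stops permanently once $\|W_t\|_F>1/2$. At an intervention the reserve is at least $J/2$, and $\|m_t\|^2_{J^{-1}}\le CH^{-0.02}\le1/2$. Lemma 7(b) therefore applies.

Given $(\mathcal F_t,x_t)$, the prices $p_t$ and $\tilde p_t$ are exchangeable, and $\gamma_t$ is symmetric in them. Writing $\mathbb E_t$ for this conditional expectation,
$$\mathbb E_t[p_t'-p_t]=0,\qquad\mathbb E_t[p_t'^2-p_t^2]=-\mathbb E_t[\gamma_t(1-\gamma_t)\delta_t^2].\tag{13}$$
Moreover,
$$(p'_t-p_t)^2\le\frac1t,\qquad\frac14\min\Big\{\delta_t^2,\frac1t\Big\}\le\gamma_t(1-\gamma_t)\delta_t^2\le\frac1t.\tag{14}$$

An intervention changes $W_t$ by
$$J^{-1/2}X_{x_t}\begin{pmatrix}0&p'_t-p_t\\p'_t-p_t&p_t'^2-p_t^2\end{pmatrix}X_{x_t}^\top J^{-1/2}.$$
By (13) and (14), this increment has Frobenius norm at most $CH^{-0.02}/\sqrt t$. Its conditional mean has norm at most $H^{-0.02}/t$. Summing the conditional means and applying Doob's inequality to the martingale part gives
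$$\mathbb E\max_t\|W_t\|_F\le CH^{-0.02}\log(eH).$$
So the seller stops with probability at most $\omega/8$.

**Step 5: The gain.** Given $(\mathcal F_t,x_t)$, the two price draws are independent of $\theta$. By (13) and (14), the expected revenue gain at step $t$ is
$$\mathbb E\big[\mathbf 1\{\text{intervene}\}\,|\hat b_t|\,\gamma_t(1-\gamma_t)\delta_t^2\big]\ \ge\ \tfrac14\,\mathbb E\big[\mathbf 1\{\text{intervene}\}\,|\hat b_t|\min\{(p_t-p_t^*)^2,1/t\}\big].$$
Here probability matching replaced $\tilde p_t$ by $p_t^*$.

By (12), Step 4 and Lemma 6, the following hold together with probability at least $\omega/8$:

- $(\theta,x_t)\in\mathcal I$;
- $\hat b_t\le-x_0/2$, and the seller intervenes;
- $|p_t-p_t^*|\ge v_t/\mathsf K$.

On this event, (4) gives $v_t^2\ge cx_0^2/(\tau t)$. The gain at step $t$ is therefore at least $1/(\mathsf Kt)$. Subtracting the cost of the inserted periods, the total gain is at least
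$$\sum_{t=t_1}^H\frac1{\mathsf Kt}-\mathsf LH^{-0.005}\ \ge\ \frac{\log(eH)}{\mathsf K}.$$
Together with Sections C.2 and C.3, this proves Proposition 1. ∎
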